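# LINEAR CONVERGENCE OF FEDAVG UNDER A CONSTRAINED POLYAK-ŁOJASIEWICZ CONDITION: A SINGLE ROUND ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that FedAvg converges linearly to a point of zero loss when a Polyak-Łojasiewicz (PL) inequality holds on a ball around the initialization. This is the main convergence theorem of *Generalization of FedAvg under Constrained Polyak-Łojasiewicz Type Conditions*, whose argument uses eleven lemmas, an auxiliary theorem and a double induction. Our proof consists of one estimate for a single communication round and a geometric series. It needs no PL condition on the clients and only one restriction on the learning rate. For full batches, we obtain the stated conclusion with the contraction factor squared. For random mini-batches, we show that the literal statement is false, even in expectation. We prove the stated inequality in expectation conditionally on the iterates remaining in the ball. Under the original hypotheses, this event has probability greater than $1-1/(2eK)$, where $K$ is the number of clients.

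## 1 INTRODUCTION

In Federated Learning (FL), $K$ clients minimize the average $\Phi$ of their losses $\Phi_k$ without pooling their data. The FedAvg algorithm (McMahan et al., 2017) alternates between $T$ gradient steps at every client and an averaging step at the server. Anonymous (n.d.), henceforth *the source paper*, studies FedAvg when PL inequalities are available only on a ball around the initialization. Its Theorem 3.1 asserts that this ball contains a zero of $\Phi$ and that the loss decays geometrically. That theorem is our subject. The source paper's results on neural networks and Rademacher complexity are separate statements, which we neither use nor reprove.

**Convergence of FedAvg.** The source paper adapts the trapping argument of Chatterjee (2022) to each client. It applies a PL inequality for $\Phi_k$ at the local iterates, so it must keep all of them in the ball. This requires a complete single-client analysis, separate estimates inside and outside the ball, and an induction over both rounds and local steps. We therefore ask:

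**Q1:** *Can the theorem be proved without tracking whether the local iterates lie in the ball?*

**Random mini-batches.** A stochastic step reduces the loss only on average. Accordingly, centralized results under local PL conditions allow some probability of leaving the ball (Liu et al., 2022; An & Lu, 2023). The source paper's theorem allows none, because its proof uses bounds on expectations as bounds on individual trajectories. This raises a second question:

**Q2:** *In what sense does the theorem hold when the batches are random?*

**Contributions.**

➤ **Answer to Q1:** Smoothness alone shows that a round of FedAvg decreases $\Phi$ like one gradient step of size $\eta T$, up to an error of order $(\eta T)^2\Phi$ (Lemma C.1). The PL inequality is then used once per round, for $\Phi$ only and at the server iterate only. For full batches, this proves the original conclusion under weaker hypotheses (Theorem 3.1 and Corollary 3.2).

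➤ **Answer to Q2:** The same proof covers every batch size. It gives the original rate conditionally on staying in the ball, and it bounds the probability of leaving. Proposition 4.1 shows that the exceptional event cannot be removed, whatever the learning rate.

## 2 FEDAVG: ALGORITHM AND ASSUMPTIONS

Let $\Phi_{k,i}:\mathbb R^d\to[0,\infty)$ be the differentiable loss of sample $i\in[n]$ at client $k\in[K]$, and put

$$\Phi_k:=\frac1n\sum_{i=1}^n\Phi_{k,i},\qquad \Phi:=\frac1K\sum_{k=1}^K\Phi_k .$$

Fix an initialization $w^0$, and let $\mathbb B$ be the closed ball of radius $\rho>0$ around it. We assume $\Phi(w^0)>0$, since otherwise all sample gradients vanish at $w^0$ and the algorithm never moves.

**Algorithm 1** (FedAvg). In round $r=0,1,\dots$:

1. Every client sets $w_k^{r,0}=w^r$.
2. For $t=0,\dots,T-1$, client $k$ draws a uniform batch $\mathcal B_k^{r,t}$ of $b$ indices, with or without replacement and independently of the past. It then sets
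$$g_k^{r,t}=\frac1b\sum_{i\in\mathcal B_k^{r,t}}\nabla\Phi_{k,i}(w_k^{r,t}),\qquad w_k^{r,t+1}=w_k^{r,t}-\eta g_k^{r,t}.$$
3. The server sets $w^{r+1}=\frac1K\sum_k w_k^{r,T}$.

By *full batches* we mean that $\mathcal B_k^{r,t}=[n]$ always.

**Assumption 2.1** (Smoothness). *Each $\nabla\Phi_k$, and hence $\nabla\Phi$, is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.2** (Samplewise smoothness). *For all $k$ and $i$, we have $\|\nabla\Phi_{k,i}\|^2\le 2l\,\Phi_{k,i}$ on $\mathbb R^d$.*

**Assumption 2.3** (Constrained PL). *For some $\alpha>0$, we have $\|\nabla\Phi\|^2\ge\alpha\Phi$ on $\mathbb B$, and*

$$\theta:=\frac{8\sqrt{l\,\Phi(w^0)}}{\alpha\rho}<1 .$$

**Remark 1** (The original statement). The constants $L,l,\alpha$ are the source paper's $L_{\max},l'_{\max},\alpha_g$. Its Theorem 3.1 works under Assumptions 2.1 and 2.2, the latter entering through $l'_{\max}$. In place of $\theta<1$ it requires

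$$\sqrt{128\,e\,lK\,\Phi(w^0)}<(1-\zeta)\rho\alpha\quad\text{for some }\zeta\in(0,1).\tag{1}$$

It also requires $32\Phi_k(w^0)<\rho^2\alpha_k$ for each $k$, where $\alpha_k$ is the PL constant of $\Phi_k$ on $\mathbb B$. Finally, it imposes nine upper bounds on $\eta$. The first entry of its quantity $\Psi_2$ is one of them, and dropping a nonnegative term from that denominator gives

$$\eta T\le\frac{\alpha\,\alpha_{\min}}{16L^2l},\qquad \alpha_{\min}:=\min_k\alpha_k.\tag{2}$$

The asserted conclusion is that $\lim_R\Phi(w^R)=\Phi(w^*)=0$ for some $w^*\in\mathbb B$, and that

$$\Phi(w^R)\le q^R\,\Phi(w^0),\qquad q:=1-\frac{\eta T\alpha}{4}.\tag{3}$$

## 3 CONVERGENCE ANALYSIS

Let $A_R$ be the event that $w^0,\dots,w^R$ all lie in $\mathbb B$, and let $A:=\bigcap_R A_R$. The following theorem is proved in Appendix C.

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3 hold and that*

$$0<\eta\le\frac{\alpha}{8LlT}.\tag{4}$$

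*Then $q\in(0,1)$, and the following statements hold.*

*(a) For every batch size and every $R\ge0$,*

$$\mathbb E\big[\Phi(w^R)\mathbf 1_{A_R}\big]\le q^{2R}\,\Phi(w^0)\qquad\text{and}\qquad \mathbb E\big[\Phi(w^R)\mid A_R\big]\le q^{R}\,\Phi(w^0).$$

*(b) We have $\mathbb P(A)\ge1-\theta^2>0$. Almost surely on $A$, the iterates converge to a point $w^*\in\mathbb B$ with $\Phi(w^*)=0$, and (3) holds for all sufficiently large $R$. In particular, $\mathbb B$ contains a zero of $\Phi$.*

*(c) With full batches, the iterates $w^R$ stay in $\mathbb B$, converge to a zero of $\Phi$, and satisfy $\Phi(w^R)\le q^{2R}\Phi(w^0)$ for every $R\ge0$.*

**Essence of the Proof of Theorem 3.1:** The function $\sqrt{\Phi_k}$ controls the stochastic gradients and is itself Lipschitz. Hence, during a round started at $w$, the root mean square of the gradients over clients and batches never exceeds $2\sqrt{l\Phi(w)}$. This one bound controls the client drift, the sampling noise and the length of the server step. While the server is in $\mathbb B$, the expected loss contracts by $q^2$ per round. The step lengths are therefore bounded in $L^2$ by a geometric series with sum $\theta\rho<\rho$. □

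The next corollary recovers the source paper's theorem.

**Corollary 3.2.** *The hypotheses in Remark 1 imply those of Theorem 3.1, with $\theta^2<1/(2eK)$. Hence the conclusion in Remark 1 holds as stated for full batches. For any batch size, parts (a) and (b) hold with $\mathbb P(A)>1-1/(2eK)$.*

*Proof.* Squaring (1) gives $\theta^2<(1-\zeta)^2/(2eK)$. Choose $k$ with $\Phi_k(w^0)>0$. By Lemma B.1(ii),

$$\alpha_{\min}\le\frac{\|\nabla\Phi_k(w^0)\|^2}{\Phi_k(w^0)}\le2L,$$

so (2) implies (4). □

**Corollary 3.3.** *In the setting of Theorem 3.1, let $\epsilon,\delta>0$ and $R\ge\frac{2}{\eta T\alpha}\log\frac{\Phi(w^0)}{\epsilon\delta}$. Then $\Phi(w^R)\le\epsilon$ with probability at least $1-\theta^2-\delta$. With full batches, $\Phi(w^R)\le\epsilon$ holds deterministically already for $\delta=1$.*

*Proof.* We have $q^{2R}\Phi(w^0)\le e^{-R\eta T\alpha/2}\Phi(w^0)\le\epsilon\delta$. Apply Markov's inequality to $\Phi(w^R)\mathbf 1_{A_R}$ and use $\mathbb P(A_R^c)\le\theta^2$. For full batches, use part (c). □

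## 4 ESCAPE FROM THE BALL WITH RANDOM MINI-BATCHES

We now show that, for mini-batches, the conclusion in Remark 1 needs the qualification given in Theorem 3.1.

**Proposition 4.1.** *There is an instance with $K=d=b=1$ and $n=4$ that satisfies all the conditions on the losses and the initialization in Remark 1, and has the following property. For every $\eta>0$ and $T\ge1$,*

$$\mathbb P\big(\Phi(w^R)>1\text{ for all sufficiently large }R\big)>0 .$$

*Thus $\Phi(w^R)$ tends to zero neither almost surely nor in expectation, and (3) fails in both senses.*

*Proof:* See Appendix D. □

### 4.1 DISCUSSION

- The gap in the original argument can be seen in its Lemmas E.3, F.1 and F.6. Each averages over the batch, and the result is then used to confine the realized iterates. Proposition 4.1 shows that no other argument can close this gap.
- The existence of a zero in $\mathbb B$ is unaffected, since it does not depend on the batches.
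- Condition (1) contains a factor $\sqrt K$, which comes from bounding one client's loss by the sum of all the losses. We average over clients instead, so $K$ does not appear explicitly in Theorem 3.1.

## 5 CONCLUSIONS

Linear convergence of FedAvg under a constrained PL condition follows from a single-round estimate that is valid on the whole parameter space. PL conditions on the clients and confinement of the local iterates are not needed. With full batches, the original theorem holds with a better rate. With random batches, its rate holds conditionally on an event whose probability we bound explicitly and which can fail.

## REFERENCES

- J. An and J. Lu. Convergence of stochastic gradient descent under a local Łojasiewicz condition for deep neural networks. arXiv:2304.09221, 2023.
- Anonymous. Generalization of FedAvg under constrained Polyak-Łojasiewicz type conditions: A single hidden layer neural network analysis. Manuscript under double-blind review, n.d.
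- S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.
- B. Gess and S. Kassing. Exponential convergence rates for momentum stochastic gradient descent in the overparametrized setting. arXiv:2302.03550, 2023.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2):203–210, 1963.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.
- C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59:85–116, 2022.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
- S. Maralappanavar et al. Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime. *Transactions on Machine Learning Research*, 2025.
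- B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.
- S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In *ICML*, 2019.
- B. Song, P. Khanduri, X. Zhang, J. Yi, and M. Hong. FedAvg converges to zero training loss linearly for overparameterized multi-layer neural networks. In *ICML*, 2023.
- Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

# APPENDIX

## A RELATED WORK

**Local PL conditions:** Confining a descent method by bounding the length of its trajectory is the classical Łojasiewicz trapping argument. Versions on a ball around the initialization appear in Oymak & Soltanolkotabi (2019), Liu et al. (2022) and Chatterjee (2022). For centralized SGD, An & Lu (2023) contract the loss multiplied by the indicator of not having left the ball. Their exit estimate uses an additional lower bound on the loss near the boundary. Gess & Kassing (2023) bound the exit probability by applying Markov's inequality to the stopped trajectory length. Section C.1 uses both of these devices, and we claim no novelty for them. Liu et al. (2023) obtain larger steps and smaller radii for centralized SGD under additional "aiming" conditions.

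**Convergence of FedAvg:** Viewing a round as a gradient step perturbed by client drift is standard; see Karimireddy et al. (2020). Root-mean-square bounds on local iterates through the $L^2$ triangle inequality also appear in Tovmasyan et al. (2026). Linear rates are known for PL objectives under interpolation (Maralappanavar et al., 2025) and for certain overparameterized networks (Song et al., 2023). We know of no proof of the theorem considered here besides the source paper's argument. Our simplification is to bound the drift through the Lipschitz continuity of $\sqrt{\Phi_k}$, a classical property (compare Glaeser, 1963), where the source paper uses the clients' PL inequalities.

## B USEFUL LEMMA

We use the standard descent inequality for a function $f$ with $L$-Lipschitz gradient:

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{5}$$

**Lemma B.1.** *Let Assumptions 2.1 and 2.2 hold, and let $g$ be a batch gradient of client $k$ at a point $x$. Then:*

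*(i) $\mathbb Eg=\nabla\Phi_k(x)$ and $\mathbb E\|g\|^2\le2l\,\Phi_k(x)$;*

*(ii) $\|\nabla\Phi_k\|^2\le2\min\{L,l\}\,\Phi_k$, and the same holds for $\Phi$;*

*(iii) $\sqrt{2l\Phi_k}$ is $l$-Lipschitz.*

*Proof.* Each index in the batch is uniform, so (i) follows from the convexity of $\|\cdot\|^2$ and Assumption 2.2. In (ii), the bound with $l$ follows from (i). The bound with $L$ follows from (5) at $y=x-\nabla\Phi_k(x)/L$, because $\Phi_k(y)\ge0$. Convexity transfers both bounds to $\Phi$. By (ii), the gradient of $\sqrt{2l\Phi_k+\varepsilon}$ has norm at most $l$. Letting $\varepsilon\downarrow0$ gives (iii). □

## C PROOF OF THEOREM 3.1

Write $h:=\eta T$. Lemma B.1(ii) at $w^0$ gives $\alpha\le2\min\{L,l\}$. Hence (4) yields $hl\le\frac14$ and $h\alpha\le\frac12$. In particular, $q\in(0,1)$.

**Lemma C.1** (One round). *Let $w^+$ be the output of a round started at any $w\in\mathbb R^d$, and put $G:=2\sqrt{l\Phi(w)}$. Then*

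$$\mathbb E\|w^+-w\|^2\le h^2G^2,\tag{6}$$

$$\mathbb E\,\Phi(w^+)\le\Phi(w)-h\|\nabla\Phi(w)\|^2+Lh^2G^2.\tag{7}$$

*Proof.* Let $x^t=(x_k^t)_k$ and $g^t=(g_k^t)_k$ be the local iterates and batch gradients of the round. For a family $X=(X_k)_k$ of random vectors, define the $L^2$ norm

$$N(X):=\Big(\frac1K\sum_{k=1}^K\mathbb E\|X_k\|^2\Big)^{1/2}.$$

We claim that

$$N(x^t-w)\le\eta tG\qquad(0\le t\le T).\tag{8}$$

This is clear for $t=0$. Suppose it holds for some $t<T$. By Lemma B.1(i) and (iii),

$$\mathbb E\big[\|g_k^t\|^2\mid x_k^t\big]\le\Big(\sqrt{2l\Phi_k(w)}+l\|x_k^t-w\|\Big)^2.$$

The triangle inequality for $N$ now gives

$$N(g^t)\le\sqrt{2l\Phi(w)}+l\,N(x^t-w)\le\Big(\frac1{\sqrt2}+\frac14\Big)G\le G.$$

Since $x^{t+1}=x^t-\eta g^t$, (8) holds for $t+1$, which proves the claim. Taking $t=T$ and applying Jensen's inequality gives (6).

Next, the batch gradients are unbiased, so $\mathbb E[w^+-w]=-h\nabla\Phi(w)+\xi$, where

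$$\xi=\eta\sum_{t<T}\frac1K\sum_{k=1}^K\mathbb E\big[\nabla\Phi_k(w)-\nabla\Phi_k(x_k^t)\big].$$

By smoothness and (8),

$$\|\xi\|\le\eta L\sum_{t<T}N(x^t-w)\le\tfrac12Lh^2G.$$

Also $\|\nabla\Phi(w)\|\le G$ by Lemma B.1(ii). Taking expectations in (5) and using (6), we get

$$\mathbb E\,\Phi(w^+)\le\Phi(w)-h\|\nabla\Phi(w)\|^2+G\cdot\tfrac12Lh^2G+\tfrac L2h^2G^2,$$

which is (7). □

### C.1 PROOF OF THEOREM 3.1

*The loss contracts.* By (4), we have $Lh^2G^2=4Llh^2\Phi(w)\le\frac12h\alpha\Phi(w)$. For $w\in\mathbb B$, inequality (7) and the PL inequality therefore give

$$\mathbb E\,\Phi(w^+)\le\big(1-\tfrac12h\alpha\big)\Phi(w)\le q^2\Phi(w).$$

The event $A_r$ is determined at the start of round $r$, and $A_{r+1}\subseteq A_r$. Conditioning on the past and iterating, we obtain

$$\mathbb E\big[\Phi(w^r)\mathbf 1_{A_r}\big]\le q^{2r}\Phi(w^0)\qquad(r\ge0).\tag{9}$$

*The trajectory is short.* Put $S_R:=\sum_{r<R}\|w^{r+1}-w^r\|\mathbf 1_{A_r}$. By (6), (9) and the triangle inequality in $L^2$,

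$$\big(\mathbb ES_R^2\big)^{1/2}\le2h\sqrt{l\Phi(w^0)}\sum_{r<R}q^r=\theta\rho\,(1-q^R).\tag{10}$$

If $A_R$ fails, then $S_R$ includes every step up to and including the first exit from $\mathbb B$, so $S_R>\rho$. Markov's inequality gives

$$\mathbb P(A_R^c)\le\theta^2(1-q^R)^2.\tag{11}$$

*Part (a).* The first bound is (9). The right side of (11) is at most $1-q^R$, so $\mathbb P(A_R)\ge q^R$. Dividing (9) by $\mathbb P(A_R)$ gives the second bound.

*Part (b).* Letting $R\to\infty$ in (11) gives $\mathbb P(A)\ge1-\theta^2$. By (9) and (10), both $\sum_rq^{-r}\Phi(w^r)\mathbf 1_{A_r}$ and $\lim_RS_R$ have finite expectation. Hence, almost surely on $A$, we have $q^{-r}\Phi(w^r)\to0$ and the trajectory has finite length. Its limit $w^*$ lies in the closed ball $\mathbb B$, and $\Phi(w^*)=0$ by continuity.

*Part (c).* With full batches the trajectory is deterministic, so $\mathbb P(A)>0$ means that $A$ holds. The claims follow from (b) and (9). □

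**Remark 2** (Local iterates). The source paper's proof also asserts that the local iterates stay in $\mathbb B$. This is not needed above, but it follows in the same way. Let $D_r:=\max_{k,\,t\le T}\|w_k^{r,t}-w^r\|$. Then

$$D_r^2\le\sum_k\Big(\eta\sum_{t<T}\|g_k^{r,t}\|\Big)^2,$$

so the bound $N(g^t)\le G$ gives $\mathbb E[D_r^2\mid w^0,\dots,w^r]\le4Kh^2l\,\Phi(w^r)$. As in (10), the sum $\sum_rD_r\mathbf 1_{A_r}$ has $L^2$ norm at most $\sqrt K\theta\rho$. Since $\|w^{r+1}-w^r\|\le D_r$, all server and local iterates lie in $\mathbb B$ whenever this sum is at most $\rho$. Under (1), this has probability at least $1-K\theta^2>1-1/(2e)$. For full batches it is therefore certain.

## D PROOF OF PROPOSITION 4.1

*The loss.* Let $p(x):=x^2-x+1\ge\frac34$ and $\Phi(x):=x^2/p(x)$. Then

$$\Phi'(x)=\frac{x(2-x)}{p(x)^2},\qquad \Phi'(x)^2=\frac{(2-x)^2}{p(x)^3}\,\Phi(x).$$

The rational function $\Phi''$ has no real poles and vanishes at infinity, so Assumption 2.1 holds. Moreover, $(\Phi')^2\ge\Phi/108$ on $[-1,\frac32]$, and $\Phi>1$ on $(1,\infty)$.

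*The samples.* Choose a smooth $\chi:\mathbb R\to[0,\frac12]$ that equals $\frac12$ on $[-2,2]$ and vanishes for $|x|\ge3$. For $i=1,\dots,4$, set $\phi_i(0):=0$ and

$$\phi_i(x):=\Phi(x)u_i(x),\qquad u_i(x):=1+\chi(x)\sin\big(20\log|x|+\tfrac{i\pi}{2}\big)\qquad(x\ne0).$$

The four sample losses $\phi_i$ average to $\Phi$, and $\frac12\le u_i\le\frac32$. For $x\neq0$,

$$\phi_i'(x)=\frac{x}{p(x)}\left[\frac{2-x}{p(x)}\,u_i(x)+x\,u_i'(x)\right].\tag{12}$$

The bracket is bounded, and $(x/p)^2=\Phi/p\le\frac83\phi_i$. Hence each $\phi_i$ is continuously differentiable with $\phi_i'(0)=0$, and Assumption 2.2 holds for some finite $l$.

*The initialization.* Take $\rho=1$, $\zeta=\frac12$ and $w^0\in(0,\frac12]$. Then $\mathbb B\subseteq[-1,\frac32]$, so $\alpha=\alpha_1\ge1/108$. The constant $l$ does not depend on $w^0$, and $\Phi(w^0)\to0$ as $w^0\to0$. We may therefore fix $w^0>0$ so small that both (1) and $32\Phi(w^0)<\rho^2\alpha_1$ hold.

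*The escape.* For $0<x\le2$, the bracket in (12) is at most

$$4+10\cos\big(20\log x+\tfrac{i\pi}2\big).$$

One of the four cosines is at most $-1/\sqrt2$, so $\min_i\phi_i'(x)<0$. The same conclusion holds for $x>2$, where the average $\Phi'$ is negative. By compactness, there is $c>0$ such that $\min_i\phi_i'\le-c$ on $[w^0,3]$.

Since $K=1$, FedAvg is SGD observed every $T$ steps. At a point of $[w^0,3]$, drawing a minimizing index moves the iterate to the right by at least $\eta c$. Hence some fixed sequence of at most $M:=\lceil3/(\eta c)\rceil$ draws takes $w^0$ into $[3,\infty)$. This sequence occurs with probability at least $4^{-M}$.

On $[3,\infty)$ every $\phi_i'$ equals $\Phi'<0$, so all later steps also move to the right. The loss then exceeds $1$ forever. In particular, $\liminf_R\mathbb E\,\Phi(w^R)\ge4^{-M}>0$. □
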